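# Guaranteed local *a posteriori* bounds for eigenvalue clusters: nearsightedness of the discretization error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents local *a posteriori* error estimates for conforming approximations of an eigenvalue cluster of $-\Delta+V$, with $V$ bounded and nonnegative. We assume that known eigenvalue bounds separate the cluster from the rest of the spectrum. The error in the density matrix and in the density on a subregion is then controlled by the residuals, with weights that decay exponentially with the distance to that subregion. The constants are explicit and depend only on the spectral bounds and the decay rate. Neither the size of the cluster, nor the size of the domain, nor the choice of trial space enters, and the residuals need not be small. The proof rests on a two-sided operator enclosure of the exact density matrix and on a local alignment of the eigenvectors. We derive computable bounds for planewaves, and for finite elements with a piecewise constant potential. The finite element bounds are efficient, uniformly in the polynomial degree, under a mesh resolution condition. For convex domains, smooth weights, and sufficiently fine meshes, we also prove local quasi-optimality.

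## 1 Introduction

Electronic structure calculations involve eigenvalue clusters whose size grows with the volume of the system. Many quantities of interest, such as the charge near a defect, depend only on a small region. One would like to certify them with bounds that do not deteriorate as the system grows.

Cancès, Dusson, Maday, Stamm, and Vohralík [1] obtained guaranteed bounds for clusters by comparing the exact and approximate density matrices $\gamma$ and $\gamma_h$, the orthogonal projectors on the two eigenspaces. Their finite element estimator is built from element indicators $\eta_K$, but the error that it controls is global. At a fixed accuracy per unit volume, this error grows like $|\Omega|^{1/2}$. We ask whether *the indicators near a region $\omega$ control the error in $\omega$*. This is not evident, since the eigenvectors are typically spread over the whole domain.

Other eigenspace estimates [2, 3, 4] and the guaranteed energy bounds of [5] are also global. In [6], the estimator is split into atomic contributions, whose sum bounds the global error. The maximum norm estimates for clusters in [7] involve the largest indicator in the domain and require a sufficiently fine mesh. The bounds on forces in [8] are asymptotic. Local estimates are classical for source problems [9, 10], and exist for individual eigenfunctions with a global pollution term [11]. For the *exact* density matrix of a gapped operator, locality is Kohn's nearsightedness [12], usually proved by Combes–Thomas estimates [13, 14, 15]. We know of no local *a posteriori* bound that is uniform in the size of the cluster.

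Combes–Thomas estimates alone do not give such a bound. They control locally the part of the computed eigenspace that lies outside the exact one, but not the part of the exact eigenspace that is missed. Globally, these two parts have equal norms by a trace identity [1, Lemma 2.2], which does not localize. Moreover, $\gamma_h$ need not decay exponentially, for instance with planewaves.

In this article, we answer the question affirmatively. The setting and the gap Assumption 2.1, which holds throughout, are given in Section 2. In Section 3, we prove the enclosure
$$
\sum_i z_i\otimes z_i\ \le\ \gamma\ \le\ \sum_i y_i\otimes y_i , \tag{1.1}
$$
where $z_i$ and $y_i$ are functions of the exact operator applied to the $i$-th computed eigenvector. We deduce that, for each region, some orthonormal basis of the exact eigenspace is close to the computed eigenvectors there. Example 3.4 shows that the global alignment used in [1] does not have this property.

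Section 4 bounds the resulting local energy error $E_w$ by weighted residuals. A typical weight is $w=e^{-\alpha\operatorname{dist}(\cdot,\omega)}$, with $\alpha$ less than half the gap measured in the variable $\sqrt\lambda$. Section 5 makes the bounds computable. For finite elements with a piecewise constant potential, Theorems 5.1 and 5.2 give
$$
C^{-1}\bar\eta_w\le E_w\le(1+4C_\star)\,\bar\eta_w,\qquad \bar\eta_w^2=\sum_K\big(\max_K w\big)^2\eta_K^2 . \tag{1.2}
$$
The upper bound holds on every mesh satisfying Assumption 2.1, and $C_\star$ is explicit. The lower bound requires the resolution condition (5.4), and $C$ depends only on the shape regularity. If the indicators are at most $\epsilon$ per unit volume and $\alpha>0$, the error on a unit ball is thus $O(\epsilon)$, however large $\Omega$ is. The table lists the hypotheses of each result.

| Result | Hypotheses besides Assumption 2.1 |
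|---|---|
| Enclosure and alignment (Theorems 3.1, 3.3) | none |
| Local bounds (Theorem 4.3), planewaves (Theorem 5.4) | admissible weight |
| Finite element bounds (Theorem 5.1, Case I) | admissible weight, piecewise constant $V$ |
| Prefactor $1+O(h)$ (Theorem 5.1, Case II) | Case I, convex domain, smooth weight |
| Local efficiency (Theorem 5.2) | Case I and (5.4) |
| Local quasi-optimality (Theorem 5.3) | Case II and (5.7) |

Conclusions are drawn in Section 6, and Appendix A proves Theorem 5.3.

## 2 Setting

We introduce the problem, its discretization, and the local errors.

### 2.1 The eigenvalue problem

Let $\Omega$ be a bounded open subset of $\mathbb R^d$ with $\mathcal V=H^1_0(\Omega)$, or a flat torus with $\mathcal V=H^1(\Omega)$. Functions are real-valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. For $0\le V\in L^\infty(\Omega)$, set
$$
Dv:=(\nabla v,\sqrt V\,v),\quad v\in\mathcal V,\qquad A:=D^*D=-\Delta+V .
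$$
On the torus, we suppose $V\not\equiv0$. The eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenvectors $\varphi_j$. Fix $1\le m\le M$ and $J:=M-m+1$. Unless stated otherwise, $i$ runs from $m$ to $M$. The density matrix and the density are
$$
\gamma:=\sum_i\varphi_i\otimes\varphi_i,\qquad \rho:=\sum_i\varphi_i^2,
$$
where $(v\otimes v)x:=(v,x)v$.

### 2.2 Conforming discretizations

Let $V_h\subset\mathcal V$ have finite dimension at least $M$. The Ritz values $\theta_1\le\theta_2\le\cdots$ and orthonormal Ritz vectors $u_j\in V_h$ satisfy
$$
(Du_j,Dv_h)=\theta_j(u_j,v_h)\qquad\forall v_h\in V_h ,
$$
and $\lambda_j\le\theta_j$. Set $\gamma_h:=\sum_iu_i\otimes u_i$ and $\rho_h:=\sum_iu_i^2$.

**Assumption 2.1 (Gap conditions).** We know a number $\mu$, and a number $\underline\lambda_m$ if $m>1$, such that
$$
\theta_M<\mu\le\lambda_{M+1},\qquad \nu:=\theta_{m-1}<\underline\lambda_m\le\lambda_m\quad\text{if }m>1 .
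$$

This is [1, Assumption 4.4]; see [1, Remark 4.3] for its verification. Terms involving $\nu$ are omitted when $m=1$. Define
$$
g:=\tfrac12\min\Big\{\sqrt\mu-\sqrt{\theta_M},\ \sqrt{\underline\lambda_m}-\sqrt\nu\Big\},\qquad k_+:=\sqrt\mu-g,\qquad k_-:=\sqrt\nu+g .
$$
Let $\delta:=gk_-$ if $m>1$ and $\delta:=gk_+$ if $m=1$, and put $c_{\rm g}:=\mu/\delta$. For $m=1$, this gives $c_{\rm g}=4\mu/(\mu-\theta_M)$. In all cases,
$$
g\le\tfrac12\sqrt\mu,\qquad c_{\rm g}\ge4,\qquad \mu-t\ge2\delta,\quad t-\nu\ge2\delta\quad\text{for }t\in\{\lambda_i,\theta_i\}. \tag{2.1}
$$

### 2.3 Weights and local errors

A weight $w>0$ is *admissible* if $\log w$ is $\alpha$-Lipschitz for some $0\le\alpha<g$. Then $1/w$ is admissible too. Set
$$
\beta:=\frac{\alpha}{g-\alpha},\qquad C_\star:=c_{\rm g}(3+17\beta),\qquad \|v\|_{1,w}^2:=\|wDv\|^2+\mu\|wv\|^2 .
$$
A family such as $U=(u_i)_i$ or $\Phi=(\varphi_i)_i$ is identified with a linear map defined on $\mathbb R^J$. Its squared norm is the sum of the squared norms of its members. The *local errors* are
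$$
E_w:=\min_\Psi\|\Psi-U\|_{1,w},\qquad E^0_w:=\min_\Psi\|w(\Psi-U)\| ,
$$
where $\Psi=(\psi_i)_i$ runs over the orthonormal bases of $\operatorname{Ran}\gamma$. They control the local part of the density matrix in the Hilbert–Schmidt and trace norms.

**Lemma 2.2 (Link with the density matrix).** *If $0<w\le1$, then*
$$
\|w(\sqrt\rho-\sqrt{\rho_h})\|\le E_w^0,\qquad \|wD(\gamma-\gamma_h)w\|_{\mathfrak S_2}\le\sqrt2\,E_w,
$$
$$
\|w(\gamma-\gamma_h)w\|_{\mathfrak S_2}\le2E^0_w,\qquad \|w(\gamma-\gamma_h)w\|_{\mathfrak S_1}\le E_w^0\big(2\|w\sqrt{\rho_h}\|+E^0_w\big).
$$

*Proof.* The first bound is the pointwise triangle inequality in $\mathbb R^J$. For the others, write
$$
\gamma-\gamma_h=(\Psi-U)\Psi^*+U(\Psi-U)^* .
$$
The operator norms of $w\Psi$ and $wU$ are at most $1$, and that of $wDU$ is at most $\sqrt\mu$. Their use gives the Hilbert–Schmidt bounds. The trace norm is at most $\|w(\Psi-U)\|(\|w\Psi\|+\|wU\|)$, and $\|wU\|=\|w\sqrt{\rho_h}\|$. ∎

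## 3 Enclosure of the density matrix and local alignment

The two theorems of this section use only the variational structure of the problem.

### 3.1 The enclosure

Let $\phi(t):=(t-\nu)/(\mu-t)$ if $m>1$, and $\phi(t):=1/(\mu-t)$ if $m=1$. This function is positive and increasing on an interval containing all $\lambda_i$ and $\theta_i$. With $\phi(A)$ acting on $\operatorname{Ran}\gamma$, define
$$
z_i:=\gamma u_i,\qquad y_i:=\phi(\theta_i)^{1/2}\phi(A)^{-1/2}z_i .
$$

**Theorem 3.1 (Enclosure).** *Under Assumption 2.1, (1.1) holds in the sense of quadratic forms.*

*Proof.* The left inequality is $\gamma\gamma_h\gamma\le\gamma$.

For the right one, consider the form $a_\mu(x,x'):=(Dx,Dx')-\mu(x,x')$. It is negative definite on $W:=\operatorname{Span}\{u_1,\dots,u_M\}$. Since $\mu\le\lambda_{M+1}$, it is negative definite on no subspace of dimension $M+1$. Hence it is nonnegative on the $a_\mu$-orthogonal complement of $W$. Splitting $x\in\mathcal V$ along $W$ and this complement gives
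$$
a_\mu(x,x)\ge-\sum_{j=1}^M\frac{a_\mu(x,u_j)^2}{\mu-\theta_j}.
$$
For $v\in\operatorname{Ran}\gamma$, take $x=(\mu-A)^{-1}v\in\operatorname{Ran}\gamma$, so that $a_\mu(x,\cdot)=-(v,\cdot)$. We obtain
$$
(v,(\mu-A)^{-1}v)\le\sum_{j=1}^M\frac{(v,u_j)^2}{\mu-\theta_j}.
$$
If $m>1$, multiply by $\mu-\nu$ and subtract Bessel's inequality $\|v\|^2\ge\sum_{j\le M}(v,u_j)^2$. We have $\phi(t)=(\mu-\nu)/(\mu-t)-1$, and $\phi(\theta_j)\le0$ for $j<m$. Thus, for every $m$,
$$
(v,\phi(A)v)\le\sum_{i=m}^M\phi(\theta_i)(v,u_i)^2\qquad\forall v\in\operatorname{Ran}\gamma . \tag{3.1}
$$
Choosing $v=\phi(A)^{-1/2}\gamma f$ with $f\in L^2(\Omega)$ yields $\|\gamma f\|^2\le\sum_i(f,y_i)^2$. ∎

**Remark 3.2 (Non-orthogonality).** The counting argument above also underlies Lehmann's eigenvalue bounds [16]. For $m=M=1$, (3.1) is Eckart's inequality [17]. In general, it implies
$$
\|\gamma_hv\|^2\ge\frac{\phi(\lambda_m)}{\phi(\theta_M)}\|v\|^2\qquad\forall v\in\operatorname{Ran}\gamma ,
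$$
an angle bound of the type found in [18, 19]. Hence the $z_i$ form a basis of $\operatorname{Ran}\gamma$. In particular, the non-orthogonality hypothesis [1, Assumption 2.6] follows from [1, Assumption 4.4]. For localization we need the operator inequality (1.1) itself, since it survives multiplication by a weight on both sides.

### 3.2 Local alignment

Write $Z=(z_i)_i$ and $Y=(y_i)_i$.

**Theorem 3.3 (Alignment in an arbitrary seminorm).** *Let Assumption 2.1 hold, and let $B$ be a linear map from $\mathcal V$ to a real Hilbert space. There is an orthonormal basis $\Psi$ of $\operatorname{Ran}\gamma$, depending on $B$, such that*
$$
\|B(\Psi-U)\|\le\|B(U-Z)\|+\|B(Y-Z)\| .
$$

*Proof.* We work in the finite-dimensional space $\mathcal K:=B(\operatorname{Ran}\gamma)$. For nonnegative operators on $\mathcal K$, let
$$
\mathfrak d(X',X):=\operatorname{Tr}X'+\operatorname{Tr}X-2\operatorname{Tr}\big(X'^{1/2}XX'^{1/2}\big)^{1/2}
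$$
be the squared Bures–Wasserstein distance [20]. For $S,S':\mathbb R^J\to\mathcal K$, the singular value decomposition of $S^*S'$ gives the Procrustes formula
$$
\min_{O\in O(J)}\|SO-S'\|^2=\|S\|^2+\|S'\|^2-2\|S^*S'\|_{\mathfrak S_1}=\mathfrak d(S'S'^*,SS^*). \tag{3.2}
$$
Set $X_-:=BZ(BZ)^*$, $X:=B\Phi(B\Phi)^*$, and $X_+:=BY(BY)^*$. Theorem 3.1 and Remark 3.2 give $0<X_-\le X\le X_+$ on $\mathcal K$.

For $0\le t\le1$, let $X_t:=X+t(X_+-X)$ and $N_t:=X_-^{1/2}X_tX_-^{1/2}$. Then $N_t\ge X_-^2$, so $N_t^{-1/2}\le X_-^{-1}$ by operator monotonicity of the square root. Therefore
$$
\frac{d}{dt}\mathfrak d(X_-,X_t)=\operatorname{Tr}\Big[(X_+-X)\big(1-X_-^{1/2}N_t^{-1/2}X_-^{1/2}\big)\Big]\ge0 .
$$
Using (3.2) twice, we obtain
$$
\min_{O\in O(J)}\|B(\Phi O-Z)\|^2=\mathfrak d(X_-,X)\le\mathfrak d(X_-,X_+)\le\|B(Y-Z)\|^2 .
$$
Take $\Psi=\Phi O$ with a minimizing $O$ and apply the triangle inequality. ∎

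The direct localizations of the error measures of [1] are not controlled by the local residual.

**Example 3.4 (Failure of global alignment).** Let $V=0$, and let $\Omega$ consist of intervals $\Omega_1$, $\Omega_2$ of lengths $\pi$, $\pi/\sqrt2$ at distance $R$. Then $\lambda_1=1$, $\lambda_2=2$, $\lambda_3=4$. Take $m=1$, $M=2$, $\mu=4$.

In the span of the first three eigenvectors of $\Omega_2$, choose a unit vector $u_2$ with three nonzero coefficients, $(u_2,\varphi_2)>0$, and Rayleigh quotient below $4$. In the same span, choose a unit vector $v$ orthogonal to $u_2$ and $Au_2$. Since the three eigenvalues are distinct, $(v,\varphi_2)\ne0$. Put $u_1:=\cos t\,\varphi_1+\sin t\,v$ with $t>0$ small.

Then $u_1,u_2$ are the Ritz vectors of their span, and $\theta_1=1+O(t^2)$. On $\Omega_1$, the residuals are $(1-\theta_1)\cos t\,\varphi_1$ and $0$. With $w=e^{-\alpha\operatorname{dist}(\cdot,\Omega_1)}$, the weighted residuals are thus $O(t^2+e^{-\alpha R})$. However,
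$$
\|\mathbf 1_{\Omega_1}(\gamma-\gamma_h)\|_{\mathfrak S_2}=\sin t .
$$
The basis $\Psi$ minimizing $\|\Psi-U\|$ is the rotation of $\Phi$ by an angle $\tau$ with
$$
\tan\tau=\frac{\sin t\,(v,\varphi_2)}{\cos t+(u_2,\varphi_2)} .
$$
Hence $\|\psi_2-u_2\|_{L^2(\Omega_1)}=|\sin\tau|$ is also of order $t$. Letting $R\to\infty$ and then $t\to0$ shows that neither quantity is bounded uniformly by the weighted residuals. The alignment must depend on the region, and the density matrix must be weighted on both sides.

## 4 Local error bounds

We now estimate $U-Z$ and $Y-Z$ in weighted norms. Throughout, $w$ is admissible and $T:=(A+\mu)^{-1}$.

### 4.1 Weighted estimates

Let $\mathsf bv:=(v\nabla\log w,0)$. Then $\|\mathsf b\|\le\alpha\le\sqrt\mu/2$ and $w^{\pm1}Dw^{\mp1}=D\mp\mathsf b$.

**Lemma 4.1 (Source problems).** *Let $s\in L^2(\Omega)^{d+1}$, and let $v\in\mathcal V$ satisfy $(Dv,Dx)+\mu(v,x)=(s,Dx)$ for all $x\in\mathcal V$. Then*
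$$
\|wv\|\le\mu^{-1/2}\|ws\|,\qquad\|wDv\|\le\|ws\|+2\alpha\|wv\| . \tag{4.1}
$$
*For $f\in L^2(\Omega)$,*
$$
\|wTf\|\le\frac4{3\mu}\|wf\|,\qquad\|wDTf\|\le\mu^{-1/2}\|wf\| . \tag{4.2}
$$

*Proof.* Put $a:=\|D(wv)\|$, $n:=\|wv\|$, and $\eta:=\|ws\|$. We have $wDv=(D-\mathsf b)(wv)$ and $D(w^2v)=w(D+\mathsf b)(wv)$. Testing with $w^2v$ therefore gives
$$
a^2+(\mu-\alpha^2)n^2\le\eta(a+\alpha n).
$$
This implies $a\le\eta+\alpha n$, and so the second bound in (4.1). Since $\eta a-a^2\le\eta^2/4$, it also implies
$$
\big((\sqrt\mu-\alpha)n-\eta/2\big)\big((\sqrt\mu+\alpha)n+\eta/2\big)\le0 ,
$$
whence $n\le\eta/\sqrt\mu$.

For $v=Tf$, the same test gives $(\mu-\alpha^2)n\le\|wf\|$. The last bound in (4.2) is the adjoint of the first bound in (4.1) for the weight $1/w$. ∎

We next complexify the spaces. Let $\mathcal R$ be the set of $k\in\mathbb C$ with $|\operatorname{Im}k|\le\sqrt\mu$ and $|\operatorname{Re}k|\le k_+$, and also $|\operatorname{Re}k|\ge k_-$ if $m>1$. Let $\Gamma$ be its positively oriented boundary, and set
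$$
\mathcal I[F]:=\frac1{2\pi\mathrm i}\int_\Gamma F(k^2)\,k\,(k^2-A)^{-1}\,dk .
$$
If $k\mapsto F(k^2)$ is holomorphic near $\mathcal R$, the residue theorem gives $\mathcal I[F]=F(A)\gamma$. The following is a Combes–Thomas estimate [13], applied to the first-order factorization of $A$.

**Lemma 4.2 (Weighted functional calculus).** *If $k\mapsto F(k^2)$ is continuous on $\Gamma$, then, in operator norm,*
$$
\|w\,\mathcal I[F]\,w^{-1}-\mathcal I[F]\|\le\tfrac73\,\beta\max_{k\in\Gamma}|F(k^2)| .
$$

*Proof.* The operator $\mathcal D:=\begin{pmatrix}0&D^*\\D&0\end{pmatrix}$ is self-adjoint, with spectrum in $\{0\}\cup\{\pm\sqrt{\lambda_j}:j\ge1\}$. The upper left block of $(k-\mathcal D)^{-1}$ is $k(k^2-A)^{-1}$. Moreover,
$$
w\mathcal Dw^{-1}=\mathcal D+\begin{pmatrix}0&\mathsf b^*\\-\mathsf b&0\end{pmatrix},
$$
and the perturbation has norm at most $\alpha$.

Let $\varrho(k)$ be the distance from $k$ to the spectrum of $\mathcal D$. By the definition of $g$, we have $\varrho^2\ge g^2+(\operatorname{Im}k)^2$ on the vertical sides of $\Gamma$. On the horizontal sides, $\varrho^2\ge\mu$. A Neumann series gives
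$$
\|w(k-\mathcal D)^{-1}w^{-1}-(k-\mathcal D)^{-1}\|\le\frac{\alpha}{\varrho(\varrho-\alpha)}\le\frac{\beta g}{\varrho^2}.
$$
The integral of the right-hand side is at most $\pi\beta$ on each vertical side, and there are at most four of them. The horizontal sides have total length at most $4\sqrt\mu$ and contribute at most $2\beta$. Finally, $2+1/\pi\le7/3$. ∎

### 4.2 Bounds in terms of the residuals

Define the residuals by $\langle r_i,v\rangle:=(Du_i,Dv)-\theta_i(u_i,v)$ for $v\in\mathcal V$. Let $s_i\in L^2(\Omega)^{d+1}$ be any fields with $\langle r_i,v\rangle=(s_i,Dv)$ for all $v\in\mathcal V$, and let $\xi_i:=Tr_i\in\mathcal V$. Set
$$
\eta_w^2:=\sum_i\|ws_i\|^2,\qquad\zeta_w^2:=\sum_i\|w\xi_i\|^2 .
$$

**Theorem 4.3 (Local bounds).** *Let Assumption 2.1 hold and let $w$ be admissible. For any conforming space $V_h$,*
$$
E_w\le\eta_w+4\sqrt\mu\,C_\star\zeta_w,\qquad E_w^0\le C_\star\zeta_w,\qquad\zeta_w\le\mu^{-1/2}\eta_w . \tag{4.3}
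$$

*Proof.* The last inequality follows from (4.1). Put $e_i:=u_i-z_i$ and $f_i:=y_i-z_i$. We express both in terms of $\xi_i$, using
$$
(\xi_i,\varphi_j)=\frac{\lambda_j-\theta_i}{\lambda_j+\mu}(u_i,\varphi_j). \tag{4.4}
$$

*Step 1: bounds on the contour.* For $k\in\Gamma$ and $t=k^2$,
$$
|t|\le2\mu,\qquad|t-\theta_i|\ge\delta,\qquad\text{and}\quad|t-\mu|,\ |t-\nu|\ge\delta\ \text{ if }m>1 . \tag{4.5}
$$
Indeed, we may assume $\operatorname{Re}k\ge0$. For the square root $x$ of the number concerned, $|k-x|\ge g$ and $|k+x|\ge|k|\ge\delta/g$. Lemma 4.2 now gives, for $v\in L^2(\Omega)$,
$$
\|w(A+\mu)\gamma v\|,\ \|w(A-\theta_i)\gamma v\|\le\mu(2+7\beta)\|wv\| . \tag{4.6}
$$

*Step 2: the functions $e_i$.* Let $G_i(t):=(t+\mu)/(t-\theta_i)$. Including the residues at $k=\pm\sqrt{\theta_i}$, we find that $1-\mathcal I[G_i]$ vanishes on $\operatorname{Ran}\gamma$ and equals $G_i(A)$ on its orthogonal complement. By (4.4), $e_i=(1-\mathcal I[G_i])\xi_i$.

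This operator has norm at most $c_{\rm g}$ by (2.1), and $|G_i(k^2)|\le3c_{\rm g}$ on $\Gamma$ by (4.5). Hence
$$
\|we_i\|\le c_{\rm g}(1+7\beta)\|w\xi_i\| . \tag{4.7}
$$
Identity (4.4) also gives
$$
e_i=\xi_i+T\big[(\theta_i+\mu)e_i-(A+\mu)\gamma\xi_i\big].
$$
By (4.6), (4.7), and $c_{\rm g}\ge4$, the bracket has weighted norm at most $\mu c_{\rm g}(\tfrac52+16\beta)\|w\xi_i\|$. Lemma 4.1 and $2\alpha\le\sqrt\mu\,c_{\rm g}/4$ then yield
$$
\|wDe_i\|\le\|ws_i\|+\sqrt\mu\,c_{\rm g}\big(\tfrac{11}4+16\beta\big)\|w\xi_i\| . \tag{4.8}
$$

*Step 3: the functions $f_i$.* Let
$$
q_i(t):=\frac{\phi(\theta_i)}{\phi(t)},\qquad F_i(t):=\frac{\sqrt{q_i(t)}-1}{t-\theta_i},
$$
with the principal square root. For $k\in\mathcal R$, $q_i(k^2)$ is finite and avoids $(-\infty,0]$. The singularity at $\theta_i$ is removable, so $F_i(k^2)$ is holomorphic near $\mathcal R$. By (4.4), $f_i=F_i(A)(A+\mu)\gamma\xi_i$.

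If $m>1$, then
$$
F_i(t)=-\frac{\mu-\nu}{(\mu-\theta_i)(t-\nu)\big(1+\sqrt{q_i(t)}\big)} .
$$
Using $|1+\sqrt{q_i}|^2\ge|q_i|$ and $\mu-\nu\le|\mu-t|+|t-\nu|$, we obtain
$$
|F_i(t)|^2\le\Big(\frac1{\mu-\theta_i}+\frac1{\theta_i-\nu}\Big)\Big(\frac1{|\mu-t|}+\frac1{|t-\nu|}\Big).
$$
If $m=1$, then $F_i=-(\mu-\theta_i)^{-1}(1+\sqrt{q_i})^{-1}$, so $|F_i|\le1/(\mu-\theta_i)$.

In both cases, (2.1) and (4.5) give $|F_i|\le1/\delta$ at the eigenvalues of the cluster, and $|F_i(k^2)|\le\sqrt2/\delta$ on $\Gamma$. Apply Lemma 4.2 to $(t+\mu)F_i$ and $(t+\mu)^2F_i$. Using (4.2) in the second case, we get
$$
\|wf_i\|\le c_{\rm g}(2+10\beta)\|w\xi_i\|,\qquad\|wDf_i\|\le\sqrt\mu\,c_{\rm g}(4+30\beta)\|w\xi_i\| . \tag{4.9}
$$

*Step 4: conclusion.* Minkowski's inequality in $i$ and (4.7)–(4.9) give
$$
\|w(U-Z)\|+\|w(Y-Z)\|\le C_\star\zeta_w,
$$
$$
\|wD(U-Z)\|+\|wD(Y-Z)\|\le\eta_w+3\sqrt\mu\,C_\star\zeta_w .
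$$
Apply Theorem 3.3 with $Bv=wv$, and with $Bv=(wDv,\sqrt\mu\,wv)$. ∎

Only the residuals of the cluster itself enter (4.3), even when $m>1$. Since $V_h$ is arbitrary, the theorem also covers an inexact eigensolver that ends with a Rayleigh–Ritz step satisfying Assumption 2.1.

## 5 Guaranteed and computable *a posteriori* error estimates

We specialize Theorem 4.3 to the two discretizations studied in [1]. Assumption 2.1 holds and $w$ is admissible.

### 5.1 Finite element discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron. Let $\mathcal T_h$ be a matching simplicial mesh with shape regularity parameter $\kappa_{\mathcal T}$, element diameters $h_K$, and $h:=\max_Kh_K$. Take $V_h=\mathbb P_p(\mathcal T_h)\cap H_0^1(\Omega)$, and assume that $V$ is constant on each element.

#### 5.1.1 Flux reconstruction

For a vertex $\mathbf a$, let $\ell_{\mathbf a}$ be the hat function and $\omega_{\mathbf a}$ the patch. Let $\sigma_i^{\mathbf a}$ minimize $\|\ell_{\mathbf a}\nabla u_i+\tau\|_{\omega_{\mathbf a}}$ over the patch Raviart–Thomas–Nédélec space of order $p+1$ of [1, Definition 5.1], subject to
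$$
\nabla\cdot\tau=(\theta_i-V)u_i\ell_{\mathbf a}-\nabla u_i\cdot\nabla\ell_{\mathbf a}.
$$
The datum is a piecewise polynomial of degree $p+1$, with zero mean for interior vertices. The sum $\sigma_i:=\sum_{\mathbf a}\sigma_i^{\mathbf a}$ lies in $\mathbf H(\mathrm{div},\Omega)$ and has divergence $(\theta_i-V)u_i$. We may therefore take $s_i=(\nabla u_i+\sigma_i,0)$. Set
$$
\eta_K^2:=\sum_i\|\nabla u_i+\sigma_i\|_K^2,\qquad w_K:=\max_Kw,\qquad\bar\eta_w^2:=\sum_Kw_K^2\eta_K^2\ge\eta_w^2 .
$$

Let $H^1_*(\omega_{\mathbf a})$ consist of the $H^1$ functions with zero mean if $\mathbf a$ is interior, and with zero trace on $\partial\omega_{\mathbf a}\cap\partial\Omega$ otherwise. We use the stability result of [21, 22], in the form recalled in [1, Section 5.1.1]:
$$
\|\ell_{\mathbf a}\nabla u_i+\sigma_i^{\mathbf a}\|_{\omega_{\mathbf a}}\le C_{\rm st}\sup\big\{\langle r_i,\ell_{\mathbf a}v\rangle:\ v\in H^1_*(\omega_{\mathbf a}),\ \|\nabla v\|_{\omega_{\mathbf a}}=1\big\}. \tag{5.1}
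$$
For these $v$, $\|\nabla(\ell_{\mathbf a}v)\|\le C_{\rm PF}$. Both constants depend only on $\kappa_{\mathcal T}$.

#### 5.1.2 Final estimates

Let $I_h$ be the piecewise affine Lagrange interpolant, and let $C_{\rm I}$ satisfy $\|\nabla(v-I_hv)\|_K\le C_{\rm I}h_K\|\nabla^2v\|_K$. Hessians are measured in the Frobenius norm.

**Theorem 5.1 (Guaranteed local bounds).**

**Case I** (General case). *There holds*
$$
E_w\le(1+4C_\star)\bar\eta_w,\qquad E_w^0\le C_\star\mu^{-1/2}\bar\eta_w . \tag{5.2}
$$

**Case II** (Elliptic regularity). *Let $\Omega$ be convex, and let $\tilde w:=1/w\in W^{2,\infty}(\Omega)$ satisfy $|\nabla^2\tilde w|\le\mu\tilde w$. With $C_{\rm S}:=8+2\|V\|_\infty/\mu$,*
$$
E_w\le\big(1+4C_\star C_{\rm I}C_{\rm S}\sqrt\mu\,h\big)\bar\eta_w,\qquad E_w^0\le C_\star C_{\rm I}C_{\rm S}\Big(\sum_Kh_K^2w_K^2\eta_K^2\Big)^{1/2}. \tag{5.3}
$$

The weights $w(x)=\exp\big(1-\sqrt{1+\alpha^2|x-x_0|^2}\big)$ satisfy the hypothesis of Case II.

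*Proof.* Case I follows from (4.3).

In Case II, let $f:=w^2\xi_i$ and $v:=Tf$. By convexity, $v$ and $\tilde wv$ belong to $H^2\cap H_0^1$, and $\|\nabla^2(\tilde wv)\|\le\|\Delta(\tilde wv)\|$; see [23, Chapter 3]. The product rule gives
$$
\|\tilde w\nabla^2v\|\le\|\tilde w\Delta v\|+4\alpha\|\tilde w\nabla v\|+(1+\sqrt3)\mu\|\tilde wv\| .
$$
Since $\Delta v=(V+\mu)v-f$, (4.2) with the weight $\tilde w$ bounds the right-hand side by $C_{\rm S}\|\tilde wf\|=C_{\rm S}\|w\xi_i\|$. By Galerkin orthogonality,
$$
\|w\xi_i\|^2=\langle r_i,v-I_hv\rangle\le C_{\rm I}\Big(\sum_Kh_K^2w_K^2\|s_i\|_K^2\Big)^{1/2}\|\tilde w\nabla^2v\| .
$$
Hence $\zeta_w\le C_{\rm I}C_{\rm S}(\sum_Kh_K^2w_K^2\eta_K^2)^{1/2}$, and (4.3) gives (5.3). ∎

**Theorem 5.2 (Polynomial-degree robust local efficiency).** *There are $c_0,C>0$, depending only on $\kappa_{\mathcal T}$, such that*
$$
h(1+\beta)\sqrt{\mu+\|V\|_\infty}\le c_0 \tag{5.4}
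$$
*implies $\bar\eta_w\le CE_w$.*

For $\alpha\le g/2$ we have $\beta\le1$. Then neither the resolution required nor the efficiency constant deteriorates as the gap closes.

*Proof.* Let $\Psi$ be an orthonormal basis of $\operatorname{Ran}\gamma$. Put $\varepsilon_i:=u_i-\psi_i$ and $\chi_i:=(A-\theta_i)\psi_i$. Then
$$
\langle r_i,v\rangle=(D\varepsilon_i,Dv)-(\theta_i\varepsilon_i-\chi_i,v). \tag{5.5}
$$
By (4.4), $\chi_i=(A+\mu)\gamma\xi_i-(A-\theta_i)\gamma\varepsilon_i$. Thus (4.6) gives, for the families $\chi$ and $\varepsilon$,
$$
\|w\chi\|\le\mu(2+7\beta)\big(\zeta_w+\|w\varepsilon\|\big). \tag{5.6}
$$
Take $c_0\le1$. The test functions in (5.1) satisfy $\|\ell_{\mathbf a}v\|\le2hC_{\rm PF}$ by the Friedrichs inequality. Hence (5.5) bounds the left-hand side of (5.1) by a constant times
$$
\|D\varepsilon_i\|_{\omega_{\mathbf a}}+\sqrt\mu\,\|\varepsilon_i\|_{\omega_{\mathbf a}}+h\|\chi_i\|_{\omega_{\mathbf a}} .
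$$
Since $\alpha h\le1/2$, the weight varies by at most a factor $e$ on each patch. Square, multiply by the squared weight, and sum over $i$ and $\mathbf a$. With $C_1=C_1(\kappa_{\mathcal T})$, and then by (5.6) and (4.3),
$$
\bar\eta_w\le C_1\big(\|\varepsilon\|_{1,w}+h\|w\chi\|\big)\le C_1\|\varepsilon\|_{1,w}+7C_1c_0\big(\bar\eta_w+\|\varepsilon\|_{1,w}\big).
$$
Choose $c_0\le1/(14C_1)$ and minimize over $\Psi$. ∎

The two theorems also yield an *a priori* result, proved in Appendix A.

**Theorem 5.3 (Local quasi-optimality).** *In Case II, there are $c_1,C>0$, depending only on $\kappa_{\mathcal T}$ and $p$, such that*
$$
\alpha\le g/2,\qquad hC_{\rm S}C_\star\sqrt\mu\le c_1 \tag{5.7}
$$
*imply*
$$
E_w^2\le C\sum_i\min_{v_h\in V_h}\|\varphi_i-v_h\|_{1,w}^2 .
$$

The threshold (5.7) involves neither $J$ nor the size of $\Omega$. Once it is met, poor approximation far from $\omega$ affects the error in $\omega$ only through the exponentially small weight.

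### 5.2 Planewave discretization

Let $\Omega$ be a torus, and let $V_h$ consist of the real trigonometric polynomials with wavenumber up to a given cutoff. Denote by $\Pi_h$ the $L^2$-orthogonal projector on $V_h$. The residual $r_i=(1-\Pi_h)(Vu_i)$ has zero mean, so $\xi_i^0:=(-\Delta)^{-1}r_i$ is explicit in Fourier space.

**Theorem 5.4 (Guaranteed local bounds).** *With $\Xi^0:=(\xi_i^0)_i$ and $C_V:=3+2\|V\|_\infty/\mu$,*
$$
E_w\le\|w\nabla\Xi^0\|+4\sqrt\mu\,C_\star C_V\|w\Xi^0\|,\qquad E_w^0\le C_\star C_V\|w\Xi^0\| .
$$

*Proof.* Take $s_i=(\nabla\xi_i^0,0)$. Since $\xi_i=\xi_i^0-T(V+\mu)\xi_i^0$, (4.2) gives $\zeta_w\le C_V\|w\Xi^0\|$. Apply Theorem 4.3. ∎

## 6 Conclusion

Under a verifiable gap condition, the discretization error of an eigenvalue cluster is nearsighted. Residuals near a region certify the density matrix there, with constants independent of the size of the system. This holds for every conforming trial space, because the enclosure (1.1) reduces the problem to the locality of functions of the exact operator.

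The analysis is restricted to linear problems with bounded potentials, and efficiency is proved only for finite elements. We have not optimized the constants or tested them numerically, and we do not claim that the range $\alpha<g$ is optimal.

## Appendix A. Proof of Theorem 5.3

Constants here depend only on $\kappa_{\mathcal T}$ and $p$. For small $c_1$, (5.7) implies (5.4).

Let $\Psi$ attain $E_w^0$, and define $\varepsilon$ and $\chi$ as in the proof of Theorem 5.2. Let $\Pi$ be the projector on $V_h$ that is orthogonal for $\|\cdot\|_{1,w}$. The number $\mathcal E:=\|(1-\Pi)\Psi\|_{1,w}$ is a Hilbert–Schmidt norm, so it is unchanged if $\Psi$ is replaced by $\Phi$. We must show that $E_w\le C\mathcal E$.

Put $x_i:=u_i-\Pi\psi_i\in V_h$. We use the superapproximation technique of [9]. Let $W:=I_h(w^2)$, and let $v_i\in V_h$ be the Lagrange interpolant of degree $p$ of $Wx_i$. Since $\alpha h\le1/2$, we have $C^{-1}w^2\le W\le Cw^2$ and $|\nabla W|\le C\alpha w^2$.

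On an element $K$, the interpolation error $v_i-Wx_i$ does not change when a constant is subtracted from $W$. Norm equivalence on $\mathbb P_{p+1}(K)$ therefore gives
$$
\|v_i-Wx_i\|_K+h_K\|\nabla(v_i-Wx_i)\|_K\le C\alpha h_Kw_K^2\|x_i\|_K .
$$
Together with $h\|V\|_\infty^{1/2}\le1$, this yields
$$
\|w^{-1}(Dv_i-WDx_i)\|\le C\sqrt\mu\,\|wx_i\|,\qquad\|w^{-1}v_i\|\le C\|wx_i\| . \tag{A.1}
$$
Since $\langle r_i,v_i\rangle=0$, (5.5) reads
$$
(Dx_i,Dv_i)=\big(D(1-\Pi)\psi_i,Dv_i\big)+(\theta_i\varepsilon_i-\chi_i,v_i). \tag{A.2}
$$
Let $Q:=\mathcal E+\sqrt\mu\,\|w\varepsilon\|+\mu^{-1/2}\|w\chi\|$. The family $x=\varepsilon+(1-\Pi)\Psi$ satisfies $\sqrt\mu\,\|wx\|\le Q$. Summing (A.2) over $i$ and using (A.1), we obtain
$$
\|wDx\|^2\le CQ\|wDx\|+CQ^2 .
$$
Hence $E_w\le\|x\|_{1,w}+\mathcal E\le CQ$.

By (4.3), $\|w\varepsilon\|=E_w^0\le C_\star\zeta_w$. With (5.6) and $\beta\le1$, this gives $Q\le\mathcal E+C\sqrt\mu\,C_\star\zeta_w$. Finally, the proof of Theorem 5.1 and Theorem 5.2 give $\zeta_w\le CC_{\rm S}hE_w$. Thus $E_w\le C\mathcal E+Cc_1E_w$, and the claim follows for small $c_1$. ∎
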